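# Round Compression for Parallel Vertex Deletion to Factorial Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi (arXiv 2017) gave an $O(\log n)$-approximation for minimum vertex cover in $O(\log\log n)$ rounds of massively parallel computation (MPC) with linear memory per machine, and later work reduced the ratio to $2$. A vertex cover is a set whose deletion leaves an edgeless graph. We ask which other target classes permit the same round bound.

We show that a counting condition suffices. For every hereditary class with $2^{O(k\log k)}$ labelled graphs on $k$ vertices and every fixed $\varepsilon>0$, vertex deletion to the class, with polynomially bounded weights, has a randomized $(2+\varepsilon)$-approximation in $O(\log\log n)$ rounds with $\widetilde O(n)$ memory per machine. The class may be dense and may have infinitely many forbidden subgraphs. This general algorithm uses unrestricted local computation. We also give versions with polynomial local time, including a $(2+\varepsilon)$-approximation for feedback vertex set and, with total memory $n^{2+o(1)}$, $(3+\varepsilon)$-approximations for cluster vertex deletion and feedback vertex set in tournaments.

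## 1 Introduction

Round compression was introduced by Czumaj et al. [8] for maximum matching. Assadi [1] applied it to a degree-peeling process and obtained an $O(\log n)$-approximate vertex cover in $O(\log\log n)$ MPC rounds with $O(n)$ memory per machine. With the same round bound and near-linear memory, the ratio was then improved to $O(1)$ [2], to $2+\varepsilon$ [11], and to $2$ [6]. Ghaffari, Jin and Nilis [12] obtained $2+\varepsilon$ for the weighted problem.

Vertex cover is the simplest member of a large family. Let $\Pi$ be a *hereditary* class of graphs, that is, one closed under isomorphism and vertex deletion. In *$\Pi$-deletion* we seek a minimum-weight set $X$ with $G-X\in\Pi$. For which $\Pi$ can this be approximated in $O(\log\log n)$ rounds?

The algorithms above delete vertices until the remaining edges fit on one machine. This is not possible in general: if $\Pi$ is the class of interval graphs, the input may have $\Theta(n^2)$ edges and optimum zero. If $\Pi$ is defined by forbidden induced subgraphs on at most $h$ vertices, one can list their copies, of which there may be $\Theta(n^h)$, and run the set cover algorithm of Dhulipala et al. [9]. For unit weights this gives ratio $(1+\varepsilon)h$ in $\widetilde O(\sqrt{\log n})$ rounds. For general hereditary classes, the closest results we know concern optimum zero in the congested clique [17], or small optimum in streams [16].

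We show that it is enough for $\Pi$ to have few members. Call a class *$b$-bounded* if, for every $k\le n$, it has at most $2^{bk}$ graphs on the vertex set $\{1,\dots,k\}$. Throughout, $\varepsilon\in(0,1]$ is fixed, the input has $n$ vertices and $m$ edges, and weights are positive integers bounded by a polynomial in $n$.

**Theorem 1.** *Let $\Pi$ be a $b$-bounded hereditary class of graphs or digraphs, where $b\ge\log n$. There is a randomized MPC algorithm, with unrestricted local computation, that with high probability finds a $(2+\varepsilon)$-approximation to $\Pi$-deletion in $O(\log\log n)$ rounds. It uses $O(bn\log^4 n)$ bits per machine and $\widetilde O(m+bn)$ bits in total.*

The main case is $b=O(\log n)$, the classes of at most *factorial* growth. These include all proper minor-closed classes, cluster graphs, cographs, interval graphs, permutation graphs, line graphs, unit disk graphs, classes of bounded twin-width, and transitive tournaments. For each of them, Theorem 1 gives ratio $2+\varepsilon$ in $O(\log\log n)$ rounds with near-linear memory, as [12] does for edgeless graphs. For $10\log n\le b\le n$, the memory bound is optimal for the worst $b$-bounded class up to the factor $\log^4 n$ (Section 3.7).

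For two families of classes we also obtain polynomial local time.

**Theorem 2.** *Let $\Pi$ be a fixed hereditary class. Each of the following can be computed with high probability in $O(\log\log n)$ MPC rounds with polynomial local time.*

*(a) A $(1+\varepsilon)\max\{2,\alpha\}$-approximation, if the $k$-vertex members of $\Pi$ are undirected graphs with $O(k)$ edges and weighted $\Pi$-deletion has a sequential polynomial-time $\alpha$-approximation. The memory is $O(n)$ words per machine and $\widetilde O(m+n)$ in total.*

*(b) A $(1+\varepsilon)h$-approximation, if $\Pi$ is defined by forbidden induced subgraphs on at most $h$ vertices and its labelled $k$-vertex members can be encoded in $O(k\log k)$ bits, with polynomial-time encoding and decoding. The memory is $\widetilde O(n)$ per machine and $n^{2+o(1)}$ in total.*

Part (a) applies to feedback vertex set with $\alpha=2$ [3]. Part (b) applies with $h=3$ to cluster vertex deletion and to feedback vertex set in tournaments, where the encoding gives each vertex its cluster or its rank.

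## 2 Preliminaries

**Notation.** The input is $G=(V,E)$ with weights $w$. A *deletion set* is a set $O$ with $G-O\in\Pi$, and $\mathsf{opt}$ is the least weight of one. We assume that $\Pi$ contains the graph with no vertices. By heredity, if $O$ is a deletion set of $G$, then $O\cap T$ is a deletion set of $G[T]$. In a digraph, the adjacency of a pair records both directions.

We write $T\sim U(p)$ if $T$ contains each element of $U$ independently with probability $p$. We set
$$\delta:=\varepsilon/20,\qquad L:=\lceil 30\,\delta^{-1}\ln n\rceil .$$
Hidden constants may depend on $\varepsilon$, and $n$ is assumed to be large. "With high probability" means with probability $1-O(1/n)$.

**MPC model.** The input is spread over machines of memory $s$, which work in synchronous rounds. The bound $s$ applies to what a machine sends and receives in a round and to what it keeps between rounds. *Unrestricted local computation* means that a machine may apply any function to its data.

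We use the following primitives for polynomially many machines with at least $n$ words each. Sorting and searching take $O(1)$ rounds [13], so we may assume that each vertex has a *home* machine holding all its incident edges. Broadcasting a string of length $O(s)$ also takes $O(1)$ rounds. To reach $n$ machines, cut the string into one piece per machine and let each machine forward its piece to the others; to reach more, iterate. Reversing this pattern computes the bitwise sum of strings held by different machines. One machine is called the *coordinator*, and all machines know the weights.

## 3 A Parallel Algorithm for Vertex Deletion

We describe the algorithm, Sample-Peeling, as a sequential random process and bound its approximation ratio. We then show that the subgraphs it examines have short descriptions, which leads to the MPC implementation. The section ends with the polynomial-time versions and the memory lower bound.

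### 3.1 Overview of the Algorithm

In a peeling step we sample a set $T$ of surviving vertices at rate $p$. Each vertex $v$ decides whether to leave by solving a game on $G[T\cup\{v\}]$. The game selects a random set of vertices to peel such that every deletion set contains almost half of its expected weight. Since $v$ plays the same role as a sampled vertex, this guarantee passes from the sample to the whole graph.

We measure progress by the number of bits needed to describe the surviving graph. The opposing strategy in the game is a random induced subgraph that belongs to $\Pi$. A vertex that is rarely peeled lies in this subgraph with probability more than one half. We would like to conclude that two such vertices $u,v$ often lie in it together, so that a few members of $\Pi$ determine all adjacencies.

The difficulty is that $u$ and $v$ solve different games, and adding $v$ to the sample may change the solution completely. We make no attempt to control the solution on a particular sample. By Bessel's inequality, only $O(1/p)$ vertices $v$ can noticeably change the *average* outcome for $u$, whatever the game does. The exceptional pairs can be listed explicitly.

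As a result, after $L$ steps at rate $p$, a sample of the survivors at a higher rate $q$ has a description of $\widetilde O(bnq^2/p)$ bits. One machine can therefore hold the sample for $q\approx\sqrt p$, and the next $L$ steps take $O(1)$ rounds. After $O(\log\log n)$ square roots, one machine can hold the whole surviving graph.

**Comparison with [1] and its successors.** From [1, 8] we take vertex sampling and the division into phases, with the square-root schedule of [1]. The analysis in [1] compares the algorithm with a hypothetical process that knows an optimal cover. That comparison uses concentration of degrees, which say little about a general class. Broadcasting one sample for all vertices to use follows the independent set algorithm of [11], and deciding about an element by solving the problem on a sample that includes it is familiar from random-order algorithms [14]. Condition (R1) below is a randomized local-ratio condition [4, 18]. Our use of Bessel's inequality is related to the Efron–Stein analysis of greedy matching in [6], and to the treatment of vertices by their probability of being in a cover in stochastic vertex cover [7].

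**Comparison with [16, 17].** Montealegre et al. [17] recover a graph in a small class from algebraic fingerprints, and we collect samples in the same way. Lokshtanov et al. [16] represent a graph by overlapping induced subgraphs from $\Pi$, an idea we also use. They solve the problem exactly when the optimum has size at most $k$. They use $k^{O(1)}\log n$ subgraphs, so that each pair outside the solution lies in one that avoids the solution, and their space is $\widetilde O(k^{O(1)}n)$ in their applications. Our subgraphs come from the game, and our memory does not depend on the optimum.

### 3.2 The Algorithm

The subroutine applied to a sample needs three properties.

**Definition 3.1.** A *local rule* is a randomized procedure that receives the weighted graph $G[T]$ and returns two subsets $Y(T),I(T)\subseteq T$. For a number $\rho$ and a class $\Gamma$, it is a *$(\rho,\Gamma)$-rule* if for every $T\subseteq V$:

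- **(R1)** $\mathbb E\,w(Y(T))\le\rho\cdot\mathbb E\,w(Y(T)\cap O)$ for every deletion set $O$ of $G$.
- **(R2)** $\Pr[v\notin I(T)]\le \frac12-2\delta+\Pr[v\in Y(T)]$ for every $v\in T$.
- **(R3)** $G[I(T)]\in\Gamma$ always.

**Lemma 3.2.** *Every hereditary class $\Pi$ has a $\big(\frac{2}{1-4\delta},\Pi\big)$-rule.*

*Proof.* Let $\theta=\frac12-2\delta$. Consider the finite zero-sum game in which the minimizer chooses a deletion set $X$ of $G[T]$, the maximizer chooses $Y\subseteq T$, and the payoff is
$$w(Y\cap X)-\theta\, w(Y).$$
Fix optimal mixed strategies and draw $X$ and $Y$ from them. Return $Y(T)=Y$ and $I(T)=T\setminus X$. Property (R3) is immediate.

The value of the game is nonnegative, since the maximizer may choose $\emptyset$. The set $O\cap T$ is a strategy of the minimizer. Hence $\mathbb E\,w(Y\cap O)\ge\theta\,\mathbb E\,w(Y)$, which is (R1).

If $\Pr[v\in X]\le\theta$, then (R2) holds for $v$. Otherwise every best response to the minimizer's strategy contains $v$. Then $\Pr[v\in Y]=1$, and (R2) holds again. ∎

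The algorithm takes a $(\rho,\Gamma)$-rule and a parameter $\gamma\in[L^{-4},1]$. We use $\gamma=1$ except in the proof of Theorem 2(a).

> **Sample-Peeling$(G)$.**
>
> 1. Let $p_i:=\gamma\, n^{-1/2^i}$, and let $\tau$ be the least $i$ with $n^{1/2^i}<L^2$. Set $U\leftarrow V$.
> 2. For *phases* $i=1,\dots,\tau$:
>    - (a) Draw independent sets $S_1,\dots,S_L\sim V(p_i)$. Let $A_i$ be their union.
>    - (b) For *steps* $\ell=1,\dots,L$: let $T_\ell:=S_\ell\cap U$. Each $v\in U$ makes its own independent run of the rule on $T_\ell\cup\{v\}$, and is *peeled* if $v\in Y(T_\ell\cup\{v\})$. Remove all peeled vertices from $U$.
> 3. Let $P:=V\setminus U$. Compute a minimum-weight deletion set $X$ of $G[U]$ and return $P\cup X$.

The output is always a deletion set. The choice of parameters gives $\tau=O(\log\log n)$ and
$$p_{i+1}\ge Lp_i\ \text{ and }\ \frac{p_{i+1}^2}{p_i}=\gamma\quad(i<\tau),\qquad\quad \frac{\gamma}{L^2}<p_\tau\le\frac1L. \tag{1}$$

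### 3.3 Approximation Guarantee of the Algorithm

**Lemma 3.3.** *For every deletion set $O$ of $G$, we have $\mathbb E\,w(P)\le\rho\cdot\mathbb E\,w(P\cap O)$.*

*Proof.* Condition on all steps preceding a given step. Let $U$ be the current set, let $p$ be the current rate, and let $T\sim U(p)$. A vertex $v\in U$ is peeled in this step with probability
$$y_v:=\Pr[v\in Y(T\cup\{v\})].$$
Conditioned on containing $v$, the set $T$ is distributed as $T\cup\{v\}$. Since $Y(T)\subseteq T$, it follows that $\Pr[v\in Y(T)]=p\,y_v$. By (R1),
$$\sum_{v\in U}w(v)y_v=\frac1p\,\mathbb E\,w(Y(T))\le\frac\rho p\,\mathbb E\,w(Y(T)\cap O)=\rho\sum_{v\in U\cap O}w(v)y_v .$$
Take expectations and sum over all steps. ∎

For later use, we allow Line 3 to be solved approximately.

**Lemma 3.4.** *Suppose Line 3 finds a deletion set of expected weight at most $\alpha$ times the optimum of $G[U]$. With probability at least $1-n^{-15}$, the best output of $L$ independent runs has weight at most $(1+\delta)\max\{\rho,\alpha\}\cdot\mathsf{opt}$.*

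*Proof.* Let $O$ be optimal for $G$. Since $O\setminus P$ is a deletion set of $G[U]$, Lemma 3.3 gives
$$\mathbb E\,w(P\cup X)\le\rho\,\mathbb E\,w(O\cap P)+\alpha\,\mathbb E\,w(O\setminus P)\le\max\{\rho,\alpha\}\cdot\mathsf{opt}.$$
By Markov's inequality, all runs exceed the stated bound with probability at most $(1+\delta)^{-L}\le n^{-15}$. ∎

For the rule of Lemma 3.2 and $\alpha=1$, the ratio is $2(1+\delta)/(1-4\delta)\le2+\varepsilon$.

### 3.4 Describing the Surviving Graph

Fix a phase and let $p$ be its rate. Let $U_0$ be the set of survivors at its start, and $U_\ell$ the set after step $\ell$. Call distinct vertices $u,v\in U_L$ *compatible* if, for some step $\ell$,
$$\Pr_{T\sim U_{\ell-1}(p)}\big[u,v\in I(T\cup\{u,v\})\big]\ge\delta. \tag{2}$$
The probability is over a fresh sample and a fresh run of the rule.

**Lemma 3.5.** *With probability at least $1-n^{-14}$, there are sets $B(u)$, for $u\in U_L$, each of size at most $L/(\delta^2p)$, such that all distinct $u,v\in U_L$ with $v\notin B(u)$ and $u\notin B(v)$ are compatible.*

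*Proof.* Call $v\in U_{\ell-1}$ *safe at step $\ell$* if its probability $y_v$ of being peeled in that step is at most $\delta$, and *unsafe* otherwise. This depends only on $U_{\ell-1}$. We first treat a single step.

**Claim 3.6.** *If $u$ is safe at step $\ell$, then all but at most $1/(\delta^2p)$ vertices $v\in U_{\ell-1}\setminus\{u\}$ satisfy*
$$\Pr_{T\sim U_{\ell-1}(p)}\big[u\notin I(T\cup\{u,v\})\big]\le\tfrac12-\tfrac\delta2 .$$

*Proof.* Let $S\sim(U_{\ell-1}\setminus\{u\})(p)$. Define $f(S):=\Pr[u\notin I(S\cup\{u\})]$, where the probability is over the rule only. By (R2) and safety, $\mathbb Ef\le\frac12-\delta$. The probability in the claim equals $\mathbb E[f\mid v\in S]$. Put $d_v:=\mathbb E[f\mid v\in S]-\mathbb Ef$.

The functions $\chi_v(S):=(\mathbf 1[v\in S]-p)/\sqrt{p(1-p)}$ are orthonormal and have mean zero, and $\mathbb E[f\chi_v]=d_v\sqrt{p/(1-p)}$. Bessel's inequality gives
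$$\frac p{1-p}\sum_v d_v^2\le\operatorname{Var}f\le\frac14 .$$
Hence at most $1/(\delta^2p)$ vertices have $d_v>\delta/2$. ∎

Let $B(u)$ be the union of these exceptional sets over the steps at which $u$ is safe. Suppose $u$ and $v$ are safe at a common step, with $v\notin B(u)$ and $u\notin B(v)$. Applying the claim to both and taking a union bound gives (2).

It remains to show that any two survivors are safe at a common step. Fix $v$, and let $N_\ell$ count the steps up to $\ell$ at which $v$ is present and unsafe. Each such step peels $v$ with probability more than $\delta$. Thus $\mathbf 1[v\in U_\ell]\,(1-\delta)^{-N_\ell}$ is a supermartingale, and
$$\Pr[v\in U_L\text{ and }N_L\ge L/2]\le(1-\delta)^{L/2}\le n^{-15}.$$
With probability at least $1-n^{-14}$, every vertex of $U_L$ is therefore safe at more than half of the steps. Any two of them then share a safe step. ∎

Next we cover the compatible pairs of a larger sample by sets $I(\cdot)$ drawn inside that sample.

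**Lemma 3.7.** *Fix an outcome of the phase for which the conclusion of Lemma 3.5 holds. Let $Lp\le q\le1$, draw $A\sim V(q)$, and put $R:=\lceil2L(q/p)^2\rceil$. For each $\ell\le L$ and $r\le R$, independently draw $W_{\ell,r}\sim A(p/q)$ and $I_{\ell,r}:=I(W_{\ell,r}\cap U_{\ell-1})$. With probability $1-O(n^{-8})$:*

1. *$\sum_{\ell,r}|W_{\ell,r}|=O(L^2nq^2/p)$.*
2. *All but $O(Lnq^2/p)$ pairs of vertices of $A\cap U_L$ are contained in some $I_{\ell,r}$.*

*Proof.* Each $W_{\ell,r}$ has marginal distribution $V(p)$, and $pn\ge\sqrt n/L^4$. By Chernoff bounds, all these sets have size at most $2pn$, except with probability $n^{-\omega(1)}$. This proves the first part.

For the second part, note that $qL/(\delta^2p)\ge L^2$. So, except with probability $n^{-\omega(1)}$, we have $|A|\le2qn$ and $|A\cap B(u)|\le 2qL/(\delta^2p)$ for every $u$. Then $A\cap U_L$ contains $O(Lnq^2/p)$ incompatible pairs. We show that all its compatible pairs are covered.

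Fix a compatible pair $u,v$ and a step $\ell$ satisfying (2). For $W\subseteq V$, define
$$F(W):=\Pr\big[u,v\in I((W\cap U_{\ell-1})\cup\{u,v\})\big],\qquad g(A):=\mathbb E_{W\sim A(p/q)}F(W).$$

We first show that $g(A)$ is rarely small. Since $(1-p)^L\ge1-q$, we can generate $A$ as a union of independent sets $Q_0,Q_1,\dots,Q_L$, where $Q_1,\dots,Q_L\sim V(p)$ and $Q_0\sim V(q_0)$ for a suitable $q_0$. Conditioned on $A$, each $Q_j$ with $j\ge1$ has distribution $A(p/q)$. Hence
$$L\,g(A)=\mathbb E\Big[\sum_{j=1}^LF(Q_j)\ \Big|\ A\Big].$$
Without conditioning, the variables $F(Q_j)$ are independent, lie in $[0,1]$, and have mean at least $\delta$. By Jensen's inequality and the bound $e^{-x}\le1-0.6x$ on $[0,1]$,
$$\mathbb E\,e^{-Lg(A)}\le\prod_{j=1}^L\mathbb E\,e^{-F(Q_j)}\le e^{-0.6\,\delta L}.$$
Markov's inequality now gives $\Pr[g(A)<\delta/4]\le e^{-0.35\,\delta L}\le n^{-10}$.

Now fix $A$ with $u,v\in A$ and $g(A)\ge\delta/4$. The value $F(W)$ does not depend on whether $u$ or $v$ belongs to $W$. So each $I_{\ell,r}$ contains both vertices with probability exactly $(p/q)^2g(A)$. All $R$ attempts fail with probability at most $e^{-\delta L/2}\le n^{-15}$. A union bound over pairs completes the proof. ∎

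Suppose $\Gamma$ is $b$-bounded, with $b\ge\log n$. A *description* of $G[A\cap U_L]$ lists the nonempty sets $I_{\ell,r}$, the index of each $G[I_{\ell,r}]$ among the members of $\Gamma$ on its vertex set, and the uncovered pairs with their adjacencies. Given the set $A\cap U_L$, it determines the graph with no other knowledge of $G$. Under the conclusion of Lemma 3.7, its length is
$$O(bL^2nq^2/p)\ \text{ bits.} \tag{3}$$

### 3.5 MPC Implementation of Sample-Peeling

We use the rule of Lemma 3.2 and $\gamma=1$. The coordinator needs the graph $G[A_i\cap U]$ at the start of phase $i$, and the graph $G[U]$ in Line 3.

**Lemma 3.8.** *With probability $1-O(\tau n^{-8})$, each of these $\tau+1$ graphs has a description of at most $D=O(bnL^4)$ bits.*

*Proof.* Except with probability $n^{-\omega(1)}$, we have $|A_1|\le2L\sqrt n$, and we can list all pairs in $A_1$.

For $i>1$, the set $A_i$ is independent of the earlier phases and has distribution $V(q)$ with $p_i\le q\le Lp_i$. By (1), $q\ge Lp_{i-1}$ and $q^2/p_{i-1}\le L^2$. Apply Lemmas 3.5 and 3.7 to phase $i-1$, and use (3).

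For the last graph, apply them to phase $\tau$ with $q=1$. Here (1) gives $Lp_\tau\le1$ and $1/p_\tau<L^2$. ∎

The machines do not have to construct these descriptions. Their existence is enough.

**Lemma 3.9.** *Suppose all machines know a set $Z$, and $G[Z]$ has a description of at most $D$ bits. With $O(D)$ bits per machine, the coordinator can find such a description in $O(1)$ rounds, with error probability $O(n^{-10})$.*

*Proof.* Give each possible edge or arc $e$ a distinct index $\iota(e)\in\{1,\dots,n^2\}$. Let $\mathbb F$ be the field of order $2^{D+\lceil12\log_2 n\rceil}$. For a graph $H$ on $Z$, let
$$\Phi_H(z):=\sum_{e\in E(H)}z^{\iota(e)}.$$
The coordinator broadcasts a uniformly random $z\in\mathbb F$. Each edge of $G[Z]$ is assigned to the home of its smaller endpoint, and each machine sums its own terms. One bitwise sum then gives $\Phi_{G[Z]}(z)$. The coordinator searches for a description of at most $D$ bits whose graph has this value.

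There are fewer than $2^{D+1}$ candidates. Distinct graphs give distinct polynomials of degree at most $n^2$. So a wrong graph matches with probability at most $2^{D+1}n^2/|\mathbb F|=O(n^{-10})$. ∎

*Proof of Theorem 1.* At the start of phase $i$, the coordinator draws $S_1,\dots,S_L$, broadcasts $U$ and $A_i$, and obtains $G[A_i\cap U]$ by Lemma 3.9. Every run of the rule made by a vertex of $A_i\cap U$ takes place inside this graph. The coordinator can therefore simulate all $L$ steps for these vertices, which determines $T_1,\dots,T_L$. It broadcasts these sets and the description.

The home of any other vertex $v\in U$ knows the edges at $v$, and hence now knows every graph $G[T_\ell\cup\{v\}]$. It simulates the $L$ steps for $v$ and reports the step, if any, at which $v$ is peeled. Since $v\notin A_i$, this affects no other vertex during the phase.

Each phase thus takes $O(1)$ rounds and $O(D)$ bits per machine. One more application of Lemma 3.9 allows the coordinator to execute Line 3. The adjacency lists fit on $O(1+(m+n)\log n/D)$ machines. We perform the $L$ runs of Lemma 3.4 on separate groups of machines, for a total of $\widetilde O(m+bn)$ bits. All runs are simulated correctly with probability $1-O(L\tau n^{-8})$, and Lemma 3.4 gives the ratio $2+\varepsilon$. ∎

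### 3.6 Extension to Polynomial Local Time

Three parts of the algorithm are expensive: the game, the search in Lemma 3.9, and Line 3. We replace the game by random deletion rules in the style of Pitt [18] and Becker et al. [5]. Both rules below build $Y$ one vertex at a time and return $I=T\setminus Y$, so (R2) holds automatically.

*Proof of Theorem 2(a).* Suppose the $k$-vertex members of $\Pi$ have at most $ck$ edges, where $c\ge1$. Let $K:=\lceil c/\delta\rceil$. The *$K$-core* of a graph is its largest subgraph of minimum degree at least $K$.

**The rule.** While the $K$-core $H$ of $G[T\setminus Y]$ is nonempty, add to $Y$ a vertex $v$ of $H$ chosen with probability proportional to $\deg_H(v)/w(v)$. For any deletion set $O$, the graph $H-O$ has at most $c|V(H)|\le2\delta|E(H)|$ edges. Therefore
$$\sum_{v\in O\cap V(H)}\deg_H(v)\ge(1-2\delta)|E(H)|=\frac{1-2\delta}2\sum_{v\in V(H)}\deg_H(v).$$
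A vertex contributes to the expected weight of one choice in proportion to its degree. Summing over the choices gives (R1) with $\rho=2/(1-2\delta)$. The argument remains valid if the rule is run on any subgraph of $G$. At the end the $K$-core is empty, so $I$ spans at most $K|I|$ edges.

**The phases.** Take $\gamma=L^{-4}$. Lemma 3.7 now bounds the number of edges of $G[A\cap U_L]$ by $O(L^2nq^2/p)$. For the sample of each phase $i>1$, this is $O(L^4\gamma n)=O(n)$. In the first phase, $|A_1|\le\sqrt n$ except with probability $n^{-\omega(1)}$. We can therefore send the edges of each sample directly to the coordinator and simulate the phase as before. The sets $S_\ell$ have total size $O(n)$ by (1) and Chernoff bounds. After the last phase, $G[U]$ has $O(L^2n/p_\tau)=O(nL^8)$ edges.

**The last step.** We reduce this number by filtering [15]. Let $C:=32K$. While $G[U]$ has $m'>Cn$ edges, sample each edge with probability $Cn/m'$. The coordinator runs the rule on the sampled graph and moves $Y$ from $U$ to $P$. By (R1) for subgraphs, the inequality of Lemma 3.3 is preserved.

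Except with probability $e^{-\Omega(n)}$, the sample has at most $2Cn$ edges. A fixed vertex set spanning more than $m'/2$ edges spans at most $Cn/4$ sampled edges with probability at most $e^{-Cn/16}\le e^{-2n}$. The survivors span at most $Kn\le Cn/4$ sampled edges. A union bound over the $2^n$ vertex sets shows that $m'$ at least halves, except with probability $e^{-\Omega(n)}$.

After $O(\log\log n)$ iterations, the coordinator collects $G[U]$ and runs the $\alpha$-approximation. The proof of Lemma 3.4 applies unchanged and gives the stated ratio. ∎

*Proof of Theorem 2(b).* **The rule.** While $G[T\setminus Y]$ contains a forbidden induced subgraph, add one of its vertices $v$ to $Y$, with probability proportional to $1/w(v)$. Its at most $h$ vertices contribute equally to the expected weight, and every deletion set contains one of them. So this is an $(h,\Pi)$-rule. Running it on $G[U]$ also solves Line 3 with $\alpha=h$. We take $\gamma=1$. It remains to construct the descriptions explicitly, which we do by applying Lemma 3.7 recursively.

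**Requests.** Let $U^{(i)}$ be the set of survivors after $i$ phases, and put $p_{\tau+1}:=1$. For $0\le i\le\tau$, a *request of level $i$* is a set $A\sim V(q)$, independent of the first $i$ phases, with $p_{i+1}\le q\le\min\{1,Lp_{i+1}\}$. Each request has its own machine. It is *served* when that machine holds a description of $G[A\cap U^{(i)}]$, with members of $\Pi$ written in the given encoding.

The algorithm needs $\tau+1$ requests: $A_{i+1}$ at level $i<\tau$, and $V$ at level $\tau$. For a request $A$ of level $i\ge1$, draw the sets $W_{\ell,r}$ of Lemma 3.7 for phase $i$. Each is distributed as $V(p_i)$ and is independent of the first $i$ phases. They are therefore requests of level $i-1$, and we call them the *children* of $A$. These sets do not depend on $G$, so all requests can be generated from the top down in $O(\tau)$ rounds before peeling begins.

A request of level $i$ has $O(L^4(p_{i+1}/p_i)^2)$ children. The product over the levels telescopes, and the total number of requests is at most
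$$L^{O(\tau)}/p_1^2=n^{1+o(1)}.$$
By a union bound, with probability $1-O(n^{-6})$ the conclusion of Lemma 3.7 holds for all requests of positive level, and all requests of level $0$ have at most $2L\sqrt n$ vertices. Since $q^2/p_i\le L^2$ at every positive level, each machine handles $\widetilde O(n)$ bits.

**Serving the requests.** A request of level $0$ looks up all its pairs in the input. Now suppose level $i-1$ has been served. The machine of $A_i$ acts as the coordinator for phase $i$, and then broadcasts the step at which each vertex was peeled.

Each child $W_{\ell,r}$ of a level-$i$ request holds $G[W_{\ell,r}\cap U^{(i-1)}]$ and now knows the sets $U_{\ell-1}$ of phase $i$. It computes $I_{\ell,r}$, encodes $G[I_{\ell,r}]$, and sends both to its parent. The parent enumerates its $\widetilde O(n)$ uncovered pairs and looks them up in the input. All lookups are answered together by sorting and searching. Level $i$ is thus served in $O(1)$ further rounds.

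All local computation takes polynomial time, and the total memory over $L$ runs is $n^{2+o(1)}$. Lemma 3.4 gives the ratio $(1+\delta)h\le(1+\varepsilon)h$. ∎

### 3.7 Necessity of the Memory Requirement

The vertex cover algorithm of [1] extends to sublinear memory. Theorem 1 has no such extension, and some restriction on the class is necessary. We show this by counting algorithms, as Drucker et al. [10] do for the congested clique.

**Theorem 3.** *For large $n$ and $10\log_2 n\le b\le n$, there is a $b$-bounded hereditary class $\Pi$, depending on $n$ and $b$, with the following property. Any MPC algorithm with polynomially many machines and rounds that approximates $\Pi$-deletion on $n$ vertices within a finite ratio, with probability at least $2/3$, needs $\Omega(bn)$ bits per machine.*

*Proof.* Fix an $n$-vertex graph $H$ with maximum degree at most $b/2$ and at least $bn/5$ edges, such as a circulant graph. At most $n^k2^{bk/4}\le2^{bk}$ labelled $k$-vertex graphs are isomorphic to subgraphs of $H$. The spanning subgraphs of $H$ have at least $2^{bn/5}/n!\ge2^{bn/10}$ isomorphism types.

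Choose any set of these types, and add all graphs on fewer than $n$ vertices that are isomorphic to subgraphs of $H$. The result is a $b$-bounded hereditary class. This gives at least $2^{2^{bn/10}}$ classes, any two of which differ on $n$-vertex graphs.

A successful run of an approximation algorithm outputs $\emptyset$ exactly when $G\in\Pi$. Fix the way inputs are distributed to machines. By a Chernoff bound and a union bound over inputs, some $O(n^2)$ fixed choices of the random bits decide membership for all inputs by majority vote.

With $s$ bits per machine, each resulting deterministic algorithm is specified by polynomially many tables of $2^{O(s)}$ bits, one for each machine and round. These tables determine the class among those constructed. If $s$ bits sufficed for all the classes, then $n^{O(1)}2^{O(s)}\ge2^{bn/10}$, so $s=\Omega(bn)$. ∎

## References

[1] S. Assadi. Simple round compression for parallel vertex cover. arXiv:1709.04599, 2017.

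[2] S. Assadi, M. Bateni, A. Bernstein, V. Mirrokni, and C. Stein. Coresets meet EDCS: Algorithms for matching and vertex cover on massive graphs. In *SODA*, 2019.

[3] V. Bafna, P. Berman, and T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. *SIAM J. Discrete Math.*, 12, 1999.

[4] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25, 1985.

[5] A. Becker, R. Bar-Yehuda, and D. Geiger. Randomized algorithms for the loop cutset problem. *J. Artif. Intell. Res.*, 12, 2000.

[6] S. Behnezhad, M. Hajiaghayi, and D. G. Harris. Exponentially faster massively parallel maximal matching. In *FOCS*, 2019.

[7] J. van den Brand, I. L. Gørtz, C. Pabbaraju, D. Panigrahi, C. Stein, M. Stouras, O. Svensson, and A. Vakilian. An optimal algorithm for stochastic vertex cover. arXiv:2603.27795, 2026.

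[8] A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, and P. Sankowski. Round compression for parallel matching algorithms. In *STOC*, 2018.

[9] L. Dhulipala, M. Dinitz, J. Łącki, and S. Mitrović. Parallel set cover and hypergraph matching via uniform random sampling. arXiv:2408.13362, 2024.

[10] A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. In *PODC*, 2014.

[11] M. Ghaffari, T. Gouleakis, C. Konrad, S. Mitrović, and R. Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. In *PODC*, 2018.

[12] M. Ghaffari, C. Jin, and D. Nilis. A massively parallel algorithm for minimum weight vertex cover. In *SPAA*, 2020.

[13] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*, 2011.

[14] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*, 2013.

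[15] S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. In *SPAA*, 2011.

[16] D. Lokshtanov, P. Misra, F. Panolan, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Meta-theorems for parameterized streaming algorithms. arXiv:2308.01598, 2023.

[17] P. Montealegre, S. Perez-Salazar, I. Rapaport, and I. Todinca. Graph reconstruction in the congested clique. arXiv:1706.03107, 2017.

[18] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.
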